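# The Exact Matrix–Vector Complexity of Composite $\ell_p$ Regression in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xin and Deng showed that composite $\ell_p$ regression with $1\le p<2$ has deterministic matrix–vector complexity of order $\varepsilon^{-1/p}$. We determine the minimax error itself, for every even number of products, in the limit of high dimension. For a matrix with $m$ rows and norm $\Lambda$, and initial distance at most $D$, the optimal error after $2T$ products is $\frac1p m^{1-p/2}(h_T\Lambda D)^p$. Here $h_T$ solves an explicit recursion and satisfies
$$\frac{\kappa_p}{2T+1}\le h_T\le\frac{\kappa_p}{2T},\qquad \kappa_p=\frac{\pi/q}{\sin(\pi/q)},\qquad \frac1p+\frac1q=1 .$$
The guarantee for accelerated $p$-Huber smoothing has $4$ in place of $\kappa_p\in[1,\pi/2)$. Our bound is attained by a new method that uses exact proximal steps and exact solutions of scalar equations. The lower bound uses a ball constraint. It matches up to a factor $1-O(T^2/m)$ for deterministic methods, and it matches for randomized methods when $T$ is fixed and the dimensions tend to infinity.

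## 1 Introduction

For $1\le p<2$ and a convex regularizer $\omega$, the composite $\ell_p$ regression problem is
$$\min_{u\in\mathbb R^n}\Big\{F(u):=f(u)+\omega(u)=\tfrac1p\|Au-b\|_p^p+\omega(u)\Big\},\qquad A\in\mathbb R^{m\times n}.\tag{1}$$
Suppose that $\|A\|\le\Lambda$ and that a minimizer lies within distance $D$ of the starting point. To leading order, the known error bounds after $2T$ products with $A$ or $A^\top$ have the form
$$\frac1p\,m^{1-p/2}\Big(\frac{C\Lambda D}{2T}\Big)^p.\tag{2}$$
The number of products needed for a given accuracy is proportional to $C$.

Xin and Deng (2026) obtain $C=4$ by running an accelerated method on the $p$-Huber smoothing of the loss. They prove that this smoothing is the best lower approximation of $|r|^p/p$ at each smoothness level. They also prove a deterministic lower bound of the form (2), with an unspecified constant $C<0.154$ that comes from Kashin's theorem.

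Thus the exponent cannot be improved, and neither can the smoothing. We ask how much room remains. The answer is a factor of exactly $4/\kappa_p$ in the leading-order number of products. This factor decreases from $4$ at $p=1$ towards $8/\pi$ as $p\to2$.

### 1.1 Contributions

First, we embed the conjugate of the $p$-Huber function in a family of two-variable surrogates and prove that the family is monotone in its parameter (Theorem 2.3). An algorithm can therefore change its surrogate at every iteration and pay the smoothing error only once.

Second, we use this family to construct a method with error at most
$$E_T:=\frac1p\,m^{1-p/2}(h_T\Lambda D)^p\tag{3}$$
after $2T$ products (Theorem 3.1). The bound holds in every dimension and for every proximable convex regularizer. The method needs $T$, $\Lambda$ and $D$ in advance.

Finally, we show that $E_T$ cannot be improved in high dimension, even when $\omega$ is the indicator of a Euclidean ball. For deterministic methods and $n\ge3T+3$, the bounds differ by a factor $1-O(T^2/m)$ (Theorem 3.2). For randomized methods, they agree in the limit $m=n\to\infty$ with $T$ fixed (Theorem 3.3).

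### 1.2 Related work

**Smoothing and primal–dual methods.** The closest work is Xin and Deng (2026), which combines the approach of Nesterov (2005) with the smoothed loss of Bubeck et al. (2018). Their accelerated method can be replaced by OptISTA (Jang et al., 2023), which is exactly optimal for black-box smooth composite problems. This lowers the constant in (2) to $2\sqrt2$. At $p=1$, the bound of Chambolle and Pock (2011) gives $C=2$. Both constants exceed $\kappa_p$.

**Exact complexity.** Exact minimax errors are known for linear equations (Nemirovsky, 1992), smooth convex minimization (Kim and Fessler, 2016; Drori, 2017), and its composite version (Jang et al., 2023). Zoll and Grimmer (2026) develop optimized methods for black-box Hölder-smooth classes. In (1) the loss is known and only the matrix is hidden, and the answer depends on the geometry of $\ell_q$. The constant $\kappa_p$ is the quarter period of a generalized sine function; see Lindqvist (1995), whose normalization differs.

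**Techniques.** Our surrogates follow the special-function method of Burkholder (1984), which Foster et al. (2018) use to design online algorithms. The primal update contains a reflection, as in Peaceman–Rachford splitting (Lions and Mercier, 1979). The hard instance is a weighted form of the bidiagonal chain used by Ouyang and Xu (2021) and by Xin and Deng. We replace Kashin's theorem by a vertex argument in the style of Beck and Fiala (1981). Hiding a low-rank matrix from exact randomized queries with Gaussian noise is an idea of Simchowitz et al. (2018).

## 2 Problem formulation and a family of surrogates

Let $\omega$ be proper, lower semicontinuous and convex, and let $u_0\in\operatorname{dom}\omega$. Assume that (1) has a minimizer within distance $D$ of $u_0$, and write $F^\star$ for the optimal value. Unmarked norms are Euclidean or spectral.

We use the oracle model of Xin and Deng. A method knows $b$, $\omega$, $u_0$, $D$ and $\Lambda$, and computation that does not involve $A$ is free. A *product* returns $Au$ or $A^\top v$. A *paired call* returns both, for a pair $(u,v)$ submitted together. Our upper bound counts products, while our lower bounds allow the same number of paired calls.

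Put $q=p/(p-1)\in(2,\infty]$ and $\psi(r)=|r|^p/p$. The conjugate is $\psi^*(v)=|v|^q/q$ for $p>1$, and is the indicator of $[-1,1]$ for $p=1$. All proofs are in Appendix A.

### 2.1 The schedule

For $s\in[0,1]$, let $c(s)=(1-s^q)^{1/q}$, with $c\equiv1$ when $p=1$. Define
$$\kappa_p:=\int_0^1\frac{ds}{c(s)}=\frac{\pi/q}{\sin(\pi/q)},\qquad \kappa_1=1 .$$

**Lemma 2.1.** *For each $T\ge1$ there are unique numbers $h=h_T>0$ and $1=s_0>s_1>\dots>s_T>0$ such that, with $c_k=c(s_k)$,*
$$s_{k}-s_{k+1}=h(c_{k}+c_{k+1})\quad(0\le k<T),\qquad s_T=hc_T.\tag{4}$$
*They satisfy $\kappa_p/(2T+1)\le h_T\le\kappa_p/(2T)$. If $p=1$, then $h_T=1/(2T+1)$.*

Note that $c_0=0$ for $p>1$ and $c_0=1$ for $p=1$. We write $\lambda_k=s_k-s_{k+1}$ for $k<T$ and $\lambda_T=s_T$. These weights are positive and sum to one.

### 2.2 Scalar surrogates

Fix a radius $\rho>0$ and set
$$\mu=\rho^{2-p},\qquad \delta=\frac{2-p}{2p}\,\rho^p .$$
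The $p$-Huber function $\phi_\rho(r)$ equals $r^2/(2\mu)$ for $|r|\le\rho$ and $\psi(r)-\delta$ otherwise.

**Definition 2.2.** Let $1<p<2$ and $0\le s<1$. For $v,y\in\mathbb R$, put
$$G_s(d;v,y)=\psi^*(v+d)-\psi^*(y+sd)-\frac\mu2c(s)^2d^2 .$$
Let $B_s(v,y)$ and $\sigma_s(v,y)$ be the value and the derivative at $d=0$ of the convex envelope of $G_s(\,\cdot\,;v,y)$.

At $s=0$ we have $B_0(v,y)=\phi_\rho^*(v)-\delta-\psi^*(y)$, so the family starts from $p$-Huber smoothing. In the algorithm, $v$ is the current dual iterate and $y$ is a weighted average of the dual iterates.

**Theorem 2.3.** *Let $1<p<2$ and $0\le s<1$. For all $v,y,d\in\mathbb R$:*

- (a) $B_s(v,y)\le\psi^*(v)-\psi^*(y)$;
- (b) $B_s(v+d,y+sd)\ge B_s(v,y)+\sigma_s(v,y)\,d+\frac\mu2c(s)^2d^2$;
- (c) $B_s(v,v)\ge-\delta$;
- (d) $B_s(v,y)$ *is nonincreasing in* $s$.

The main point is (d), which allows the inequalities (b) for different values of $s$ to be chained.

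For $p=1$, define $\sigma_s(v,y)=\mu v+N_{[-1,1]}(v)$, where $N$ denotes the normal cone. We use inclusion notation for $\sigma_s$ in both cases.

**Corollary 2.4.** *Let $1\le p<2$ and $v_0,\dots,v_T\in\operatorname{dom}\psi^*$. Put $v_{-1}=0$, $d_k=v_k-v_{k-1}$ and $\hat v_k=\sum_{j=0}^ks_jd_j$. If $g_k\in\sigma_{s_{k+1}}(v_k,\hat v_k)$ for $0\le k<T$, then*
$$\sum_{k=1}^Tg_{k-1}d_k+\frac\mu2\sum_{k=0}^Tc_k^2d_k^2\ \le\ \psi^*(v_T)-\psi^*(\hat v_T)+\delta .$$

## 3 Exact matrix–vector complexity

### 3.1 A reflected proximal method

> **Algorithm 1.**
>
> **Input:** $u_0$, $T$, $\Lambda\ge\|A\|$, and $\rho>0$.
>
> **Initialize:** $\eta=\mu/(h\Lambda^2)$, $\;x_0=z_0=\operatorname{prox}_{\eta c_0\omega}(u_0)$, and $a_{-1}=v_{-1}=\hat v_{-1}=R_{-1}=0\in\mathbb R^m$. When $c_0=0$, this means $z_0=u_0$.
>
> **For** $k=0,\dots,T-1$:
>
> 1. $a_k=a_{k-1}+\lambda_k(Ax_k-b)$.
> 2. Choose $d_k\in\mathbb R^m$ so that the vectors $v_k=v_{k-1}+d_k$, $\;\hat v_k=\hat v_{k-1}+s_kd_k$ and $R_k=c_kd_k-R_{k-1}$ satisfy, in every coordinate,
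> $$a_k-\mu c_{k+1}R_k\in\sigma_{s_{k+1}}(v_k,\hat v_k).$$
> 3. $z_{k+1}=\operatorname{prox}_{\eta c_{k+1}\omega}\big(x_k-\eta A^\top(c_{k+1}v_k+R_k)\big)$.
> 4. $x_{k+1}=2z_{k+1}-x_k$.
>
> **Output:** $\bar u=hc_0z_0+2h\sum_{k=1}^Tc_kz_k$.

Step 2 consists of $m$ separate scalar equations and does not access $A$. The method uses $2T$ products and at most $T+1$ proximal evaluations, and it stores a constant number of vectors.

### 3.2 Upper bound

**Theorem 3.1.** *Let $1\le p<2$ and $T\ge1$. Step 2 always has a solution. For any choice of solutions and every $u\in\operatorname{dom}\omega$,*
$$F(\bar u)-F(u)\le\frac{h_T^2\Lambda^2}{2\mu}\|u-u_0\|^2+m\delta .\tag{5}$$
*In particular, the radius $\rho=h_T\Lambda D/\sqrt m$ gives $F(\bar u)-F^\star\le E_T$.*

### 3.3 Lower bounds

In both theorems below, $u_0=0$ and $\omega$ is the indicator of $\{\|u\|\le D\}$. The parameters $p\in[1,2)$, $T\ge1$, $\Lambda,D>0$ and $\vartheta\in(0,1)$ are arbitrary.

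**Theorem 3.2.** *Let $m\ge(T+1)^2+2$ and $n\ge3T+3$. For every deterministic method making at most $2T$ paired calls, there is an instance with $\|A\|=\Lambda$ on which its output $u$ satisfies*
$$F(u)-F^\star\ge\vartheta\Big(1-\frac{(T+1)^2+1}{m}\Big)^{1-p/2}E_T .$$

**Theorem 3.3.** *There is $m^*=m^*(p,T,\vartheta)$ with the following property whenever $m=n\ge m^*$. For every randomized method making at most $2T$ paired calls, there is an instance with $\|A\|=\Lambda$ on which its output $u$ satisfies $F(u)-F^\star\ge\vartheta E_T$ with probability at least $\vartheta$.*

In high dimension, these bounds determine the complexity to within two products.

**Corollary 3.4.** *Let $1\le p<2$, and suppose that*
$$N:=\kappa_p\,\Lambda D\,m^{1/p-1/2}(p\varepsilon)^{-1/p}>3 .$$
*If $m$ and $n$ are sufficiently large in terms of $p$ and $N$, then the least number of products with which a deterministic method can guarantee error at most $\varepsilon$ on all instances of (1) lies in $[N-2,N+2]$.*

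For $p>1$, the sharp constant cannot be obtained from consistent linear systems, which are the instances used by Xin and Deng. If $\omega\equiv0$ and $F^\star=0$, the Chebyshev method reaches $\|Au-b\|\le\Lambda D/(2T+1)$ with $2T$ products (Nemirovsky, 1992). Hölder's inequality then gives (2) with $C=1<\kappa_p$. Our instance instead has $T$ blocks of rows, each with its own nonzero residual level at the comparison point.

## 4 Numerical values

The table compares the leading terms of (3) and of the fixed-smoothing guarantee of Xin and Deng. It concerns worst-case bounds; we report no experiments.

| $p$ | 1 | 1.1 | 1.25 | 1.5 | 1.75 | 1.9 |
|---|---|---|---|---|---|---|
| Optimal constant $\kappa_p$ | 1 | 1.014 | 1.069 | 1.209 | 1.381 | 1.493 |
| Ratio of product counts, $4/\kappa_p$ | 4 | 3.95 | 3.74 | 3.31 | 2.90 | 2.68 |
| Ratio of errors, $(4/\kappa_p)^p$ | 4 | 4.53 | 5.20 | 6.02 | 6.43 | 6.50 |

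## 5 Conclusion

For composite $\ell_p$ regression with $1\le p<2$, the leading-order product count guaranteed by $p$-Huber smoothing can be divided by $4/\kappa_p$. In high dimension, no deterministic or randomized method does better.

Our lower bound for $p>1$ needs the constraint. For the subclass $\omega\equiv0$ with arbitrary $b$ and $1<p<2$, Theorem 3.1 still applies, but we have not determined the best constant.

## Appendix A. Proofs

### A.1 Proofs for Section 2

#### A.1.1 Proof of Lemma 2.1

For $p=1$, the system (4) gives $s_k=1-2kh$ and $h=1/(2T+1)$. Let $p>1$. With $t_k=s_k-hc_k$, the system becomes
$$t_0=1,\qquad t_T=0,\qquad s_k+hc_k=t_{k-1},\quad s_k-hc_k=t_k\quad(1\le k\le T).\tag{6}$$

*Existence.* Extend $c$ by zero to $[1,\infty)$. For $h\ge0$, the map $s\mapsto s-hc(s)$ is an increasing homeomorphism from $[0,\infty)$ onto $[-h,\infty)$. Starting from $t_T=0$, the last two equations in (6) therefore define $s_k(h)$ and $t_k(h)$ continuously in $h$.

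We have $t_0(0)=0$, and $t_0(h)\ge2s_T(h)\to2$ as $h\to\infty$. Let $h$ be the least solution of $t_0(h)=1$.

Suppose that $s_1(h)=1$. As $h'\uparrow h$, we have $s_1(h')\le t_0(h')<1$ and $s_1(h')\to1$. Since $c(s)/(1-s)\to\infty$ as $s\uparrow1$, this forces $t_0(h')=s_1(h')+h'c(s_1(h'))>1$, a contradiction. Hence $s_1<1$. It follows that $c_1,\dots,c_T$ are positive and that the $s_k$ decrease strictly.

*Uniqueness.* Take two solutions with $h<h'$, and suppose $t'_{k-1}\le t_{k-1}$. The concave function $s+hc(s)$ is at least $t_{k-1}$ on $[s_k,1]$. So $s_k'\ge s_k$ would give $t'_{k-1}>t_{k-1}$. Thus $s_k'<s_k$ and $t_k'<t_k$. Induction gives $t_T'<t_T$, which is false.

*Bounds.* The function $1/c$ is convex, and $s_k$ is the midpoint of $[t_k,t_{k-1}]$. Hence
$$2h=\frac{t_{k-1}-t_k}{c_k}\le\int_{t_k}^{t_{k-1}}\frac{ds}{c(s)},$$
and summing gives $2Th\le\kappa_p$.

The function $c^2$ is concave. Bounding it below by its chord gives
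$$\int_{s_{k+1}}^{s_k}\frac{ds}{c(s)}\le\frac{2(s_k-s_{k+1})}{c_k+c_{k+1}}=2h .$$
Also $\int_0^{s_T}ds/c(s)\le s_T/c_T=h$. Summing gives $\kappa_p\le(2T+1)h$. ∎

#### A.1.2 Separation of contact points

Part (d) of Theorem 2.3 rests on the following property of a double-well function.

**Lemma A.1.** *Let $q>2$, $0<\theta<1$ and $\beta\in\mathbb R$. Put $\Phi(x)=|x|^q/q-x^2/2$ and $H(x)=\Phi(x)-\theta\Phi(x+\beta)$. If an affine minorant of $H$ touches it at points $a<b$, then $b-a\ge2$.*

*Proof.* If $\beta=0$, the two points are $\pm1$. By reflection, we may assume $\beta>0$. Write $\nu=q-2$. The function $\Phi''(x)=(q-1)|x|^\nu-1$ increases with $|x|$; let $x_*$ be its positive zero.

*Step 1: every contact point $x$ satisfies $|x|>x_*$.* Define the even function
$$W(x)=\sup_z\{\Phi(x)+\Phi'(x)(z-x)-\Phi(z)\}.$$
For $x\in[0,x_*]$ we have $\Phi'(x)\le0$, so the supremum can be restricted to $z\le0$. For such $z$, the expression has $x$-derivative $\Phi''(x)(z-x)\ge0$. Thus $W$ is nondecreasing on $[0,x_*]$, and $W(0)>0$.

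At a contact point, $H$ lies above its tangent. This gives
$$W(x)\le\theta W(x+\beta),\qquad \Phi''(x)\ge\theta\Phi''(x+\beta).$$
If $|x|\le x_*$, then $\Phi''(x)\le0$, and the second inequality gives $\Phi''(x+\beta)\le\Phi''(x)$. So $|x+\beta|\le|x|$. The first inequality then yields $0<W(x)\le\theta W(x)$, which is impossible.

*Step 2: $a+b\ge0$.* Suppose first that $b\le0$, so that $b<-x_*$. Take any $x<b$.

- If $|x+\beta|\le|x|$, then $H''(x)\ge(1-\theta)\Phi''(x)>0$.
- Otherwise $0<x+\beta<b+\beta$ and $|x|>|b|$, so $H''(x)>H''(b)\ge0$.

This contradicts $H'(a)=H'(b)$. Hence $b>0$, and only the case $a<0<b$ remains.

Let $K\ge0$ be $H$ minus the minorant, and put $O(x)=K(x)-K(-x)$. For $x>0$,
$$O''(x)=-\theta\big[\Phi''(x+\beta)-\Phi''(x-\beta)\big]<0 .$$
Moreover $O(0)=0$ and $O(b)\le0\le O(-a)$. Strict concavity forces $b\ge-a$.

*Step 3: a monotone ratio.* For $x\ge0$ and $j\in\{0,1\}$, put
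$$I_j(x)=\frac{q-1}2\int_{-1}^1t^j|x+t|^\nu\,dt .$$
Then $I_0(0)=1$, $I_1(0)=0$, and $I_1>0$ on $(0,\infty)$. With $\alpha_\pm=|x\pm1|^\nu$, we have for $x>0$
$$2I_0'=(q-1)(\alpha_+-\alpha_-)>0,\qquad 2I_1'=\nu(\alpha_++\alpha_-)-x(\alpha_+-\alpha_-).$$
We claim that $I_1/(I_0-1)$ is nonincreasing on $(0,\infty)$. This ratio is the average of $I_1'/I_0'$ over $(0,x)$ with weight $I_0'$. It is therefore nonincreasing on any initial interval on which
$$Q(x):=(q-1)\frac{I_1'(x)}{I_0'(x)}=\nu\,\frac{\alpha_++\alpha_-}{\alpha_+-\alpha_-}-x$$
is nonincreasing. This holds on $(0,1]$, where $\alpha_-/\alpha_+$ decreases.

For $x>1$, write $x=\coth z$, so that $Q=\nu\coth(\nu z)-\coth z$.

- If $\nu\ge1$, then $dQ/dz=\sinh^{-2}z-\nu^2\sinh^{-2}(\nu z)\ge0$. So $Q$ is nonincreasing in $x$ on all of $(0,\infty)$.
- If $\nu<1$, then $Q<0$ for $x>1$, because $z\coth z$ is increasing. On this range $I_1$ decreases and $I_0-1$ increases.

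The claim follows in both cases.

*Step 4: conclusion.* Put $\ell=(b-a)/2$, $x=(a+b)/(2\ell)\ge0$ and $x'=x+\beta/\ell>x$. Since
$$H'(a)=H'(b)=\frac{H(b)-H(a)}{b-a},$$
the function $H''$ is orthogonal on $[a,b]$ to every affine function. Equivalently,
$$I_0(x)-\theta I_0(x')=(1-\theta)\ell^{-\nu},\qquad I_1(x)=\theta I_1(x').$$
The second equation shows that $x>0$. Together with Step 3, it gives $I_0(x)-1\le\theta(I_0(x')-1)$. The first equation now gives $\ell\ge1$. ∎

#### A.1.3 Proof of Theorem 2.3

Rescaling $v,y,d$ by $\rho^{p-1}$ reduces the proof to $\rho=\mu=1$, where $\delta=\frac12-\frac1q$.

*Properties of the envelope.* The function $G_s$ is $C^1$ and grows like $(1-s^q)|d|^q/q$, locally uniformly in $(s,v,y)$. Its convex envelope $G_s^{**}$ is therefore finite and $C^1$, and
$$B_s(v,y)=\min_Z\ \mathbb E\,G_s(Z;v,y),\tag{7}$$
where $Z$ ranges over centered random variables with at most two values.

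The values of a minimizer are points at which the tangent to $G^{**}_s$ at $0$ touches $G_s$. By the growth condition, these points are locally uniformly bounded. Hence $B_s(v,y)$ is jointly continuous in $(s,v,y)$.

Translating the variable gives
$$G_s^{**}(d;v,y)=B_s(v+d,y+sd)-\tfrac12c(s)^2d^2 .$$
Convexity of this function proves (b), and taking $Z=0$ in (7) proves (a). The identity also shows that $\sigma_s$ is continuous, because pointwise convergence of differentiable convex functions to a differentiable limit implies convergence of their derivatives.

*An inequality for two-point variables.* Let $J(x)=|x|^{q-2}x$. Suppose that $Z$ is centered and takes two values at distance $2\ell$. For any function $\varphi$, the quantity $\mathbb E[Z\varphi(Z)]$ equals $\mathbb EZ^2$ times the slope of $\varphi$ between these values. Since $J(x+r)-J(x-r)\ge2r^{q-1}$ for $r\ge0$, we obtain
$$\mathbb E[ZJ(y+tZ)]\ge t^{q-1}\ell^{q-2}\,\mathbb EZ^2\qquad(t\ge0).\tag{8}$$

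*Proof of (c).* Put $V=c(s)^2\,\mathbb EZ^2$. By (8) and $\ell^2\ge\mathbb EZ^2$,
$$\mathbb E\,G_s(Z;v,v)=\int_s^1\mathbb E[ZJ(v+tZ)]\,dt-\frac V2\ \ge\ \frac{V^{q/2}}q-\frac V2\ \ge\ -\delta .$$
The bound is trivial for $Z=0$.

*Proof of (d).* Fix $s\in(0,1)$, write $c=c(s)$, and substitute $x=c(v+d)$. Up to an affine term, $c^qG_s$ becomes the function $H$ of Lemma A.1, with $\theta=s^q$ and $\beta=c(y/s-v)$. A minimizer $Z$ in (7) is therefore either zero or has $\ell\ge1/c$.

Keep this $Z$ fixed and differentiate in $s$. By (8),
$$\frac{\partial}{\partial s}\,\mathbb E\,G_s(Z;v,y)=-\mathbb E[ZJ(y+sZ)]+s^{q-1}c^{2-q}\,\mathbb EZ^2\le0 .$$
So the continuous function $s\mapsto B_s(v,y)$ has nonpositive upper right Dini derivative at every point of $(0,1)$. It is therefore nonincreasing. ∎

#### A.1.4 Proof of Corollary 2.4

Let $p>1$, so that $c_0=0$. For $1\le k\le T$, part (b) gives
$$g_{k-1}d_k+\tfrac\mu2c_k^2d_k^2\le B_{s_k}(v_k,\hat v_k)-B_{s_k}(v_{k-1},\hat v_{k-1}).$$
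For $k\ge2$, part (d) gives $B_{s_k}\ge B_{s_{k-1}}$. The sum of the right-hand sides is thus at most $B_{s_T}(v_T,\hat v_T)-B_{s_1}(v_0,v_0)$. Now apply (a) and (c).

If $p=1$, then $g_{k-1}d_k\le\mu v_{k-1}d_k$, so the left side of the corollary is at most $\frac\mu2v_T^2\le\delta$. The right side equals $\delta$, since $\hat v_T=\sum_k\lambda_kv_k\in[-1,1]$. ∎

### A.2 Proofs for Section 3

#### A.2.1 Proof of Theorem 3.1

*Solvability of Step 2.* For $p=1$, take $v_k$ to be the projection of $\frac12(a_k/\mu+v_{k-1}+R_{k-1})$ onto $[-1,1]^m$.

For $p>1$, fix a coordinate. Write $s=s_{k+1}$ and $(v,y)=(v_{k-1}+d,\ \hat v_{k-1}+s_kd)$. The value $B_s(v,y)$ is bounded below uniformly in $d$. This follows from part (c) of Theorem 2.3 when $k=0$, and from parts (d) and (b) when $k\ge1$. Parts (a) and (b) give
$$0\ge B_s(0,y-sv)\ge B_s(v,y)-\sigma_s(v,y)\,v+\tfrac\mu2c(s)^2v^2 .$$
Hence $\sigma_s(v,y)\to\pm\infty$ as $d\to\pm\infty$. The continuous function $d\mapsto\sigma_s(v,y)+\mu c_{k+1}c_kd$ is therefore surjective, as required.

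*Notation.* Let $v_T$ be a subgradient of $\frac1p\|\cdot\|_p^p$ at $A\bar u-b$. Define $d_T$, $\hat v_T$ and $R_T$ by the recurrences in Step 2. Put
$$L=\frac h\eta=\frac{h^2\Lambda^2}\mu,\qquad \Delta_k=A(x_k-u),\qquad \Psi(v)=\sum_i\psi^*(v_i).$$
By (4) and $2z_k=x_{k-1}+x_k$,
$$\bar u=\sum_{k=0}^T\lambda_kx_k,\qquad \hat v_T=\sum_{k=0}^T\lambda_kv_k .$$
The weights of the $z_k$ in $\bar u$ are nonnegative and sum to one.

*The primal steps.* Put $y_k=c_kv_{k-1}+R_{k-1}$, which also equals $c_kv_k-R_k$. In particular $y_0=0$. For $k\ge1$, optimality in Step 3 gives
$$\eta c_k\big(\omega(z_k)-\omega(u)\big)+\eta\langle y_k,A(z_k-u)\rangle\le\langle x_{k-1}-z_k,z_k-u\rangle=\tfrac14\big(\|x_{k-1}-u\|^2-\|x_k-u\|^2\big).$$
The initialization gives
$$hc_0\big(\omega(z_0)-\omega(u)\big)\le\tfrac L2\big(\|u_0-u\|^2-\|x_0-u\|^2\big).$$
Multiply the inequalities for $k\ge1$ by $2L$, add the last one, and use convexity of $\omega$:
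$$\omega(\bar u)-\omega(u)+h\sum_{k=1}^T\langle y_k,\Delta_{k-1}+\Delta_k\rangle\le\frac L2\big(\|u_0-u\|^2-\|x_T-u\|^2\big).$$
For $k<T$ we have $h(y_k+y_{k+1})=\lambda_kv_k$, while $hy_T=\lambda_Tv_T-hR_T$. Hence
$$h\sum_{k=1}^T\langle y_k,\Delta_{k-1}+\Delta_k\rangle=\sum_{k=0}^T\lambda_k\langle v_k,\Delta_k\rangle-h\langle R_T,\Delta_T\rangle .$$
Since $h\langle R_T,\Delta_T\rangle\le\frac\mu2\|R_T\|^2+\frac L2\|x_T-u\|^2$, we conclude that
$$\omega(\bar u)-\omega(u)+\sum_{k=0}^T\lambda_k\langle v_k,\Delta_k\rangle\le\frac L2\|u_0-u\|^2+\frac\mu2\|R_T\|^2 .\tag{9}$$

*The dual steps.* By conjugacy,
$$f(\bar u)=\langle v_T,A\bar u-b\rangle-\Psi(v_T),\qquad f(u)\ge\langle\hat v_T,Au-b\rangle-\Psi(\hat v_T).$$
Summation by parts gives $\sum_k\lambda_k\langle v_T-v_k,Ax_k-b\rangle=\sum_{k=1}^T\langle d_k,a_{k-1}\rangle$. Therefore
$$f(\bar u)-f(u)-\sum_{k=0}^T\lambda_k\langle v_k,\Delta_k\rangle\le\sum_{k=1}^T\langle d_k,a_{k-1}\rangle-\Psi(v_T)+\Psi(\hat v_T).$$
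Let $g_k=a_k-\mu c_{k+1}R_k$. Expanding $\|R_k\|^2=\|c_kd_k-R_{k-1}\|^2$ and summing gives
$$\sum_{k=1}^T\langle d_k,a_{k-1}\rangle=\sum_{k=1}^T\langle d_k,g_{k-1}\rangle+\frac\mu2\sum_{k=0}^Tc_k^2\|d_k\|^2-\frac\mu2\|R_T\|^2 .$$
By Step 2, Corollary 2.4 applies in every coordinate. It yields
$$f(\bar u)-f(u)-\sum_{k=0}^T\lambda_k\langle v_k,\Delta_k\rangle\le m\delta-\frac\mu2\|R_T\|^2 .\tag{10}$$

Adding (9) and (10) proves (5). For the stated radius and a minimizer with $\|u-u_0\|\le D$, the right side of (5) is at most $\frac12m\rho^p+m\delta=m\rho^p/p=E_T$. ∎

#### A.2.2 The hard instance

For $1\le k\le T$, put $\tau_k=(s_k/c_k)^{q-1}$ if $p>1$, and $\tau_k=0$ if $p=1$. In both cases $h\tau_k<1$. Indeed, for $p>1$, strict concavity of $c$ gives
$$\tau_k\le\tau_1=-c'(s_1)<\frac{c_1}{1-s_1}=\frac1h .$$
Given $M\ge1$, there are therefore unique positive numbers $\gamma_0,\dots,\gamma_T$ with
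$$\gamma_{k-1}-\gamma_k=h\tau_k(\gamma_{k-1}+\gamma_k)\quad(1\le k\le T),\qquad\sum_{k=0}^T\lambda_k\gamma_k=M .$$
Set $\gamma_{-1}=0$, $m_k=hc_k(\gamma_{k-1}+\gamma_k)$ and $\alpha_k=\sqrt{\lambda_k\gamma_k}$. By (4),
$$\sum_{k=0}^Tm_k=\sum_{k=0}^T\alpha_k^2=M .$$

Choose orthonormal vectors $e_0,\dots,e_T\in\mathbb R^n$. Choose $w_0,\dots,w_T\in[-1,1]^m$ with disjoint supports and $\|w_k\|_p^p=m_k$. The one exception is that, when $p>1$ and hence $m_0=0$, the vector $w_0$ is a coordinate vector.

Write $\zeta_k=\langle e_k,u\rangle/\alpha_k$, and fix $\xi\in(0,1/3)$. Define $A$ and $b$ by
$$Au-b=r_0\,w_0+\sum_{k=1}^T\frac{c_k}{m_k}\big(\gamma_{k-1}\zeta_{k-1}-\gamma_k\zeta_k\big)w_k,\tag{11}$$
where
$$r_0=\begin{cases}(1-\zeta_0)/h,&p=1,\\ K-\xi\alpha_0\zeta_0,&p>1,\end{cases}$$
and $K>0$ is determined by $\xi\alpha_0K^{p-1}=\gamma_0$.

**Lemma A.2.** *The instance (11) has $\|A\|\le h^{-1}+\xi$. The point $u^\circ=\sum_k\alpha_ke_k$ has norm $\sqrt M$, and every $u$ satisfies*
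$$f(u)-f(u^\circ)\ge\frac Mp(1-2\xi^p)-\gamma_T\zeta_T .$$

*Proof.* We have $\|w_k\|^2\le\|w_k\|_p^p=m_k$. By the Cauchy–Schwarz inequality, block $k$ contributes at most
$$\frac{c_k}h\big(\gamma_{k-1}\zeta_{k-1}^2+\gamma_k\zeta_k^2\big)$$
to $\|Au\|^2$. This includes $k=0$ when $p=1$. These bounds sum to $h^{-2}\sum_k\alpha_k^2\zeta_k^2\le h^{-2}\|u\|^2$. For $p>1$, block $0$ adds at most $\xi^2\|u\|^2$. This proves the norm bound.

If $p=1$, all $\gamma_k$ equal $M$ and $f(u^\circ)=0$. Moreover,
$$f(u)=M\Big(|1-\zeta_0|+\sum_{k=1}^T|\zeta_{k-1}-\zeta_k|\Big)\ge M(1-\zeta_T).$$

Let $p>1$. Apply $\psi(r_0)\ge\psi(K)-\gamma_0\zeta_0$ to block $0$, and $\psi(r)\ge r/c_k-\psi^*(1/c_k)$ to the coefficient of $w_k$. The linear terms telescope, so
$$f(u)\ge\psi(K)-\gamma_T\zeta_T-\sum_{k=1}^T\frac{m_k}{q\,c_k^q}.$$
At $u^\circ$ every $\zeta_k$ equals one, and the coefficient of $w_k$ in (11) is $\tau_k$. For block $0$, use $|\psi'(r)-\psi'(r')|\le2|r-r'|^{p-1}$ and $\alpha_0^p\le M$. This gives
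$$f(u^\circ)\le\psi(K)-\gamma_0+\frac2p\xi^pM+\sum_{k=1}^T\frac{m_ks_k^q}{p\,c_k^q}.$$
Finally, (6) gives
$$\gamma_0=\sum_{k=1}^T(t_{k-1}\gamma_{k-1}-t_k\gamma_k)=\sum_{k=1}^Tm_k\Big(\frac{s_k\tau_k}{c_k}+1\Big)=\sum_{k=1}^T\frac{m_k}{c_k^q}.$$
Subtract the two bounds and use $1-\frac1q-\frac{s_k^q}p=\frac{c_k^q}p$. ∎

Both lower bounds use the following two observations.

*Normalization.* We build the instance in the first $m-1$ rows and $n-1$ columns, and set the entry in position $(m,n)$ to $\Lambda_\xi:=h^{-1}+2\xi$. The norm is then exactly $\Lambda_\xi$. The extra loss is nonnegative and vanishes at $u^\circ$. With the constraint $\|u\|\le\sqrt M$, we have $F^\star\le f(u^\circ)$.

Replacing $(A,b,D)$ by $(\alpha A,\alpha\beta b,\beta D)$ multiplies errors by $(\alpha\beta)^p$. So an error $\mathcal G$ on the normalized instance corresponds to the error
$$\mathcal G\cdot\Big(\frac{\Lambda D}{\Lambda_\xi\sqrt M}\Big)^p\tag{12}$$
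for the prescribed $\Lambda$ and $D$.

*Chain structure.* List the vectors $w_0,e_0,w_1,e_1,\dots,w_T,e_T$ as $\chi_0,\dots,\chi_{2T+1}$. The matrix in (11) is $\sum_{j=1}^{2T+1}A_j$, where $A_j$ is a fixed multiple of the outer product of $\chi_{j-1}$ and $\chi_j$, with the $w$-factor on the left. The vector $b$ depends only on $\chi_0$.

#### A.2.3 Proof of Theorem 3.2

Take $M=m-(T+1)^2-1$. Fix $w_0$ on at most $m_0+1$ rows, and reserve $\lceil m_k\rceil+2k$ further rows for each $w_k$ with $k\ge1$. This uses at most $M+(T+1)^2=m-1$ rows.

We may assume that the method makes exactly $2T$ calls. After call $i$ is submitted, choose $\chi_i$ orthogonal to all vectors submitted so far on its side. For $j>i$, both factors of $A_j$ will be orthogonal to the corresponding vectors of call $i$. The answer to call $i$ is therefore determined by $\chi_0,\dots,\chi_i$ and the fixed corner entry. After the method stops, choose $\chi_{2T+1}=e_T$ orthogonal to the output as well.

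These choices are possible. Each $e_k$ is subject to at most $3T+1$ linear conditions in $\mathbb R^{n-1}$, including orthogonality to its predecessors.

For $w_k=\chi_{2k}$, consider the polytope of vectors in $[-1,1]^m$ that are supported on the reserved block and orthogonal to the $2k$ submitted vectors. At a vertex, at most $2k$ coordinates of the block lie strictly between $-1$ and $1$. A vertex $w$ therefore has $\|w\|_p^p\ge m_k$, and we scale it down to obtain $w_k$.

On the completed instance, the output has $\zeta_T=0$. Lemma A.2 and (12) give an error of at least
$$\frac{1-2\xi^p}p\,M^{1-p/2}\Big(\frac{\Lambda D}{h^{-1}+2\xi}\Big)^p .$$
A sufficiently small $\xi$ proves the theorem. ∎

#### A.2.4 Proof of Theorem 3.3

Below, $C$ denotes constants that depend only on $p$ and $T$. We may assume that the method makes exactly $2T$ calls and returns a feasible point.

*The random instance.* Take $M=m-T-2$. The ratios $\gamma_k/M$ and, for $k\ge1$, $m_k/M$ are positive and do not depend on $m$. Fix $w_0$ as before.

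For $k\ge1$, let $w_k$ have independent uniform signs and equal magnitudes on a block of $\lceil m_k\rceil$ rows. Let each $e_k$ be a random sign vector of unit norm on its own block of $\lfloor(m-1)/(T+1)\rfloor$ columns. All these vectors are independent.

Let $A^\circ$ be the resulting $(m-1)\times(m-1)$ matrix (11), and put
$$A=A^\circ+\frac{\xi^2}{\sqrt m}\,\Gamma,$$
where $\Gamma$ has independent standard Gaussian entries. With probability tending to one, $\|A-A^\circ\|\le3\xi^2\le\xi$. On this event, appending the corner entry gives a matrix of norm exactly $\Lambda_\xi$. We extend the method arbitrarily to inputs on which it is undefined.

On the same event, the noise changes $f$ by at most $C\xi m$ throughout the ball. To see this, note that it moves the residual by at most $3\xi^2\sqrt m$. Along that displacement, the subgradients of $\frac1p\|\cdot\|_p^p$ have norm at most $C\sqrt m/\xi$. For $p>1$, this follows from $K^{p-1}\le C\sqrt m/\xi$, from subadditivity of $|r|^{p-1}$, and from $|r|^{p-1}\le1+|r|$.

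By Lemma A.2, the output $u$ therefore satisfies
$$F(u)-F^\star\ge\frac Mp-C\xi m-C\sqrt m\,|\langle e_T,u\rangle|\tag{13}$$
with probability tending to one. We show that, for fixed $\xi$, the variable $\langle e_T,u\rangle$ is *tight*: it is bounded in probability, uniformly over large $m$ and over all methods.

*The law of the answers.* By Gram–Schmidt, we may assume that the calls $(u_i,v_i)$ are orthonormal on each side. Let $\Pi_i$ be the projection orthogonal to $v_1,\dots,v_{i-1}$, and $\Pi_i'$ the projection orthogonal to $u_1,\dots,u_i$. Given the past, the answer to call $i$ is equivalent to
$$Y_i=(\Pi_iAu_i,\ \Pi_i'A^\top v_i).$$
This vector reads $\Gamma$ along orthonormal directions in matrix space that are orthogonal to all directions read before.

Let $\mathcal F_i$ be generated by the method's random seed, all the $\chi_j$, and $Y_1,\dots,Y_i$. Conditionally on $\mathcal F_{i-1}$, the vector $Y_i$ is Gaussian with mean $(\Pi_iA^\circ u_i,\ \Pi_i'A^{\circ\top}v_i)$ and covariance $(\xi^4/m)(\Pi_i\oplus\Pi_i')$.

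Call this law $P$. Define a second law $P'$ by replacing $A^\circ$ with $A_1+\dots+A_i$ in the mean of $Y_i$. Under $P'$, call $i$ is independent of $\chi_i,\dots,\chi_{2T+1}$, and the output is independent of $e_T$.

Let $S_i$ be the distance between the two conditional means of $Y_i$, divided by $\xi^2/\sqrt m$. It is $\mathcal F_{i-1}$-measurable. The difference of the means involves only the $A_j$ with $j>i$. Each of these has norm at most $C$, and its factors are among $\chi_i,\dots,\chi_{2T+1}$. The inner product of a normalized $\chi_j$ with an independent unit vector has second moment at most $C/m$. Hence
$$\mathbb E_{P'}S_i^2\le C\xi^{-4},\qquad\mathbb E_{P'}\langle e_T,u\rangle^2\le C .\tag{14}$$

*Transfer from $P'$ to $P$.* Let $\ell_i$ be the logarithm of the density of $P$ with respect to $P'$ on $\mathcal F_i$. Then $\ell_0=0$. For every event $\mathcal A\in\mathcal F_i$ and every $x\in\mathbb R$,
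$$P(\mathcal A)\le e^xP'(\mathcal A)+P(\ell_i>x).\tag{15}$$
Suppose that $\ell_{i-1}$ is tight under $P$. By (14) and (15), so is $S_i$. Under $P$, the increment $\ell_i-\ell_{i-1}$ is conditionally Gaussian with mean $S_i^2/2$ and variance $S_i^2$. Thus $\ell_i$ is tight under $P$.

By induction, $\ell_{2T}$ is tight. Applying (14) and (15) once more shows that $\langle e_T,u\rangle$ is tight under $P$.

The last term in (13) is therefore $o(m)$ in probability. Choose first $\xi$ small and then $m$ large. By (12), with probability at least $\vartheta$ the instance is admissible and the error is at least $\vartheta E_T$. Averaging over the matrix gives a fixed admissible instance with the same property. ∎

#### A.2.5 Proof of Corollary 3.4

For $T=\lceil N/2\rceil$, Lemma 2.1 gives $h_T\le\kappa_p/N$, so $E_T\le\varepsilon$. By Theorem 3.1, at most $N+2$ products suffice.

Conversely, take a budget $Q<N-2$ and put $T=\max\{1,\lceil Q/2\rceil\}$. Then $2T+1<N$, and Lemma 2.1 gives
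$$\frac{E_T}\varepsilon\ge\Big(\frac N{2T+1}\Big)^p>1 .$$
For large $m$ and $n$, Theorem 3.2 with $\vartheta$ close to one shows that $Q$ products do not suffice. ∎
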